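# Online Bilateral Trade With Censored Feedback: Waiting for the Seller Is Cheap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous protocol for repeated bilateral trade, the seller's answer to a price is observed only when the buyer has accepted it. Bacchiocchi, Castiglioni, Colomboni, and Marchesi [2025] proved that regret $\tilde O(T^{2/3})$ is still attainable for independent valuations with bounded densities. We give a short proof by reduction to ordinary bandits. Whenever a seller's answer is needed, the broker repeats the price until some buyer accepts, and a direct charging argument pays for the wait. The proof needs no confidence intervals, clean event, or pruning of prices. It also removes the logarithm, giving the optimal rate $O(T^{2/3})$. A separate short argument, whose only concentration tool is Hoeffding's inequality, proves the original guarantee for the original algorithm.

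## 1 Introduction

Bilateral trade asks a broker to arrange an exchange between a seller and a buyer whose valuations are private. In general, incentives and budget balance rule out full efficiency [Myerson and Satterthwaite, 1983]. The online version of the problem sets a more modest target. The broker meets $T$ pairs of traders, posts one price to each pair, and competes with the gain from trade of the best fixed price.

What is achievable depends on the feedback. Suppose that the valuations are independent and have bounded densities. Cesa-Bianchi et al. [2024] showed that the optimal regret is $\Theta(T^{2/3})$ if the broker sees both agents' answers, and that learning is impossible if it sees only whether they traded. Bacchiocchi et al. [2025] introduced the intermediate *asynchronous* protocol, where the seller is consulted only after the buyer accepts, and proved an $\tilde O(T^{2/3})$ bound for it.

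Their proof estimates the seller's distribution from a random, and possibly very small, number of answers. It uses nine lemmas, a four-part clean event, multiplicative Chernoff bounds in both directions, and a comparison between two sets of well-observed prices. This suggests a question:

*Can the optimal rate be proved without analyzing estimates built from censored data?*

**Our Results.** It can. We give a strongly budget-balanced algorithm with regret $O(T^{2/3})$, in the same protocol and under the same assumptions (Theorem 1). This strengthens the main result of Bacchiocchi et al. [2025] and matches the two-bit lower bound up to a constant. Censoring is handled by one elementary computation of expected waiting costs (Lemma 3). The only external tools are Doob's inequality and the standard regret bound for stochastic bandits.

Theorem 1 of Bacchiocchi et al. [2025] is worded as a guarantee for their Algorithm 2. The Appendix proves this literal statement as well, leaving the algorithm unchanged (Theorem 2). Neither proof invokes any lemma of that paper.

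### 1.1 Challenges and Techniques

We start from the *scouting bandits* scheme of Cesa-Bianchi et al. [2024] for two-bit feedback. It first records about $T^{2/3}$ answers of buyers and sellers at prices spread over $[0,1]$. It then runs a bandit algorithm on rewards that combine recorded answers with fresh ones.

Let $\nu(p)$ be the probability that a buyer accepts $p$. In the asynchronous protocol, repeating $p$ produces a seller's answer after $1/\nu(p)$ rounds on average. Doing so for every answer that the scheme uses can be far too expensive.

Our remedy is *lazy evaluation*. We make each reward the product of a buyer's bit and a seller's bit, with the buyer's price at least as high as the seller's. We look at the buyer's bit first, and fetch the seller's bit only if the buyer's bit is $1$. Even the "recorded" answers of sellers are not collected until a reward needs them. A long wait can then be triggered only by a correspondingly rare acceptance.

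### 1.2 Related Works

The closest work is Bacchiocchi et al. [2025], which to our knowledge contains the only earlier proof for this protocol. It is their observation that missing seller feedback is offset by a small acceptance probability. They apply it to confidence widths, and we apply it to waiting times. The decomposition (1) below and the scouting scheme are due to Cesa-Bianchi et al. [2024], and our Lemmas 1 and 2 are variants of their two-bit analysis. Estimating the gain from trade through a uniformly drawn price appears there and in Azar et al. [2022].

Gaucher et al. [2025] simulate two-bit feedback with one bit by offering one agent a price that is always accepted. Chen et al. [2026] obtain $\tilde O(T^{2/3})$ regret from one bit for independent valuations. Both results use two distinct prices and a global budget constraint, whereas our broker posts a single price.

Repeating an experiment until it succeeds is a familiar device. It underlies geometric resampling [Neu and Bartók, 2013] and the black-box reduction for delayed stochastic bandits of Joulani et al. [2013]. Our contribution is the lazy order of the queries and the argument that pays for them.

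## 2 Preliminaries

### 2.1 Bilateral Trade

The valuations $(S_t,B_t)_{t\ge1}$ are i.i.d. copies of a pair $(S,B)$ of independent $[0,1]$-valued random variables with $L$-Lipschitz cdfs. The expected gain from trade at price $p$ is

$$\mathrm g(p):=\mathbb E\big[(B-S)\,\mathbb I\{S\le p\le B\}\big].$$

We write $[n]:=\{1,\dots,n\}$ and

$$\mu(p):=\mathbb P[S\le p],\quad \nu(p):=\mathbb P[B\ge p],\quad F(p):=\int_p^1\nu(u)\,\mathrm du,\quad G(p):=\int_0^p\mu(u)\,\mathrm du .$$

The realized gain equals $\mathbb I\{S\le p\}(B-p)^+ +\mathbb I\{B\ge p\}(p-S)^+$, and it lies between $0$ and $\mathbb I\{B\ge p\}$. Taking expectations and using independence gives

$$\mathrm g(p)=\mu(p)F(p)+\nu(p)G(p),\qquad 0\le \mathrm g(p)\le\nu(p). \tag{1}$$

In particular, $\mathrm g$ is continuous. We fix a maximizer $p^\star$.

### 2.2 The Asynchronous Protocol

In round $t$ the broker posts a possibly random price $P_t\in[0,1]$ and sees the buyer's bit $\mathbb I\{B_t\ge P_t\}$. If that bit is $1$, it also sees the seller's bit $\mathbb I\{S_t\le P_t\}$. Both agents face the same price, so strong budget balance holds.

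**Regret.** We call $\Delta(p):=\mathrm g(p^\star)-\mathrm g(p)\in[0,1]$ the *cost* of a round at price $p$. The regret is

$$R_T:=\mathbb E\sum_{t=1}^T\Delta(P_t).$$

The broker knows the horizon $T\ge2$, but neither $L$ nor the distributions.

## 3 Algorithm

### 3.1 Additional Notation

Let $K:=\lceil T^{1/3}\rceil$ and $M:=K^2$. We use a coarse grid $\mathcal P$ of prices $p_k:=(k-1)/K$ for $k\in[K]$, and a fine grid of prices $u_j:=j/M$ for $j\in[M]$. The broker acts through two subroutines.

- $\mathsf{Buyer}(p)$ posts $p$ once and returns the buyer's bit.
- $\mathsf{Seller}(p)$ posts $p$ until a buyer accepts, and returns the seller's bit from that last round.

Given the past, $\mathsf{Seller}(p)$ lasts $n$ rounds and returns $1$ with probability $(1-\nu(p))^{n-1}\nu(p)\mu(p)$. So, if $\nu(p)>0$, its duration has mean $1/\nu(p)$, and its output is Bernoulli with mean $\mu(p)$, independent of the duration and of the past.

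We use the bandit algorithm MOSS as a black box.

**Fact** (Audibert and Bubeck [2009]). *There is an absolute constant $C$ with the following property. Let $2\le K\le T$, and consider a $K$-armed stochastic bandit with rewards in $[0,1]$ and mean rewards $\theta(\cdot)$. The arms $A_1,\dots,A_T$ chosen by MOSS with horizon $T$ satisfy*

$$\mathbb E\sum_{s=1}^T\big(\max_a\theta(a)-\theta(A_s)\big)\le C\sqrt{KT}.$$

### 3.2 Algorithm Description

The algorithm keeps a table $Y$ of buyers' bits and a table $X$ of sellers' bits, both indexed by the fine grid. It fills $Y$ at the start and $X$ on demand. It stops as soon as $T$ rounds have elapsed.

**Algorithm 1** Lazy Scouting

```
1  for j = 1,…,M:  Y_j ← Buyer(u_j), and leave X_j blank
2  for s = 1,…,T:
3      p ← A_s, the next arm of MOSS (arm set 𝒫, horizon T)
4      draw j uniformly from [M], and set r ← 0
5      y ← Buyer(p)
6      if u_j > p and Y_j = 1:
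7          r ← Seller(p)
8      if u_j ≤ p and y = 1:
9          if X_j is blank:  X_j ← Seller(u_j)
10         r ← X_j
11     give the reward r to MOSS
```

The algorithm calls $\mathsf{Seller}(u)$ only after some buyer has accepted a price of at least $u$. Hence, almost surely, every call has $\nu(u)>0$ and terminates.

## 4 Regret Analysis

For the analysis, we let the algorithm continue past round $T$ until all $T$ iterations are complete. Each iteration takes at least one round and costs are nonnegative. So $R_T$ is at most the expected total cost of this longer run.

### 4.1 Pass to the Grid

**Lemma 1.** *There is $k^\star\in[K]$ with $\Delta(p_{k^\star})\le L/K$.*

*Proof.* Let $p$ be the largest point of $\mathcal P$ with $p\le p^\star$. A pair that trades at $p^\star$ also trades at $p$, with the same gain, unless $p<S\le p^\star$. That event has probability at most $L/K$, and gains lie in $[0,1]$. ∎

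### 4.2 Draw the Tables in Advance

Each $X_j$ is filled at most once, by a Bernoulli variable of mean $\mu(u_j)$ that is independent of the past and of the wait. We may therefore draw the whole table $X$ in advance without changing the law of the run. Line 9 then reveals $X_j$ after an independent geometric wait. The $2M$ entries of $(X,Y)$ are now independent, with $\mathbb E X_j=\mu(u_j)$ and $\mathbb E Y_j=\nu(u_j)$. Define

$$\tilde{\mathrm g}(p):=\frac{\mu(p)}M\sum_{j:\,u_j>p}Y_j+\frac{\nu(p)}M\sum_{j:\,u_j\le p}X_j,\qquad \varepsilon:=\max_{p\in\mathcal P}|\tilde{\mathrm g}(p)-\mathrm g(p)|.$$

Let $W:=\sum_{s=1}^T\Delta(A_s)$. This is what the iterations would cost if there were no waiting.

**Lemma 2.** *We have $\mathbb E[W\mid X,Y]\le C\sqrt{KT}+LT/K+2T\varepsilon$ and $\mathbb E[\varepsilon]\le4/K$.*

*Proof.* Given the tables and the past, the reward of arm $p$ is Bernoulli with mean $\tilde{\mathrm g}(p)$, whichever entries of $X$ have been revealed. So, conditionally on $(X,Y)$, MOSS faces a stochastic bandit with means $\tilde{\mathrm g}$. By Lemma 1,

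$$\Delta(A_s)\le L/K+2\varepsilon+\max_{p\in\mathcal P}\tilde{\mathrm g}(p)-\tilde{\mathrm g}(A_s).$$

Summing over $s$ and applying the Fact proves the first claim.

Each $p\in\mathcal P$ is a multiple of $1/M$. Thus $\frac1M\sum_{u_j>p}\nu(u_j)$ and $\frac1M\sum_{u_j\le p}\mu(u_j)$ are Riemann sums for $F(p)$ and $G(p)$. Each has error at most $1/M$, since the integrands are monotone with values in $[0,1]$. By (1),

$$M\varepsilon\le 2+\max_i\Big|\sum_{j>i}(Y_j-\mathbb EY_j)\Big|+\max_i\Big|\sum_{j\le i}(X_j-\mathbb EX_j)\Big| .$$

By Doob's $L^2$ maximal inequality, each maximum has expectation at most $2\sqrt{M/4}=K$. Hence $\mathbb E[\varepsilon]\le(2+2K)/K^2\le4/K$. ∎

### 4.3 Pay for the Waiting

The effect of censoring is measured by the following function of the table $Y$:

$$\rho:=\frac1M\sum_{j:\,\nu(u_j)>0}\frac{Y_j}{\nu(u_j)},\qquad\text{which satisfies}\quad \mathbb E[\rho]\le1 .$$

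**Lemma 3.** *We have $R_T\le 2M+\mathbb E[(2+\rho)W]$.*

*Proof.* Line 1 costs at most $M$. Fix an iteration $s$, and condition on the tables and on the history up to the choice $A_s=p$. Line 5 costs $\Delta(p)$. If $\nu(p)=0$, almost surely no further round is played in this iteration, so suppose that $\nu(p)>0$.

*Line 7.* This call is made with probability $\frac1M\sum_{u_j>p}Y_j$. That is at most $\rho\,\nu(p)$, because $\nu(u_j)\le\nu(p)$ when $u_j>p$. The call lasts $1/\nu(p)$ rounds on average, each of cost $\Delta(p)$. So the expected cost of line 7 is at most $\rho\,\Delta(p)$.

*Line 9.* Let $\pi_s$ be the conditional probability that this call is made. The call requires $y=1$, so $\pi_s\le\nu(p)$. It lasts $1/\nu(u_j)\le1/\nu(p)$ rounds on average, because $u_j\le p$. By (1), each of these rounds costs at most

$$\mathrm g(p^\star)=\Delta(p)+\mathrm g(p)\le\Delta(p)+\nu(p).$$

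So the expected cost of line 9 is at most

$$\frac{\pi_s}{\nu(p)}\big(\Delta(p)+\nu(p)\big)\le\Delta(p)+\pi_s .$$

Iteration $s$ therefore has conditional expected cost at most $(2+\rho)\Delta(A_s)+\pi_s$. Finally, $\mathbb E\sum_s\pi_s$ is the expected number of entries of $X$ that get filled, which is at most $M$. ∎

### 4.4 Bound the Regret

**Theorem 1.** *Algorithm 1 has regret $R_T\le(3L+5C+34)\,T^{2/3}$.*

*Proof.* The table entries are independent, so conditioning on $Y_j=1$ amounts to overwriting $Y_j$ with $1$. This changes $\varepsilon$ by at most $1/M$. Hence

$$\mathbb E[\rho\,\varepsilon]=\frac1M\sum_{j:\,\nu(u_j)>0}\mathbb E[\varepsilon\mid Y_j=1]\le\mathbb E[\varepsilon]+\frac1M\le\frac5K ,$$

and so $\mathbb E[(2+\rho)\varepsilon]\le13/K$. Since $\rho$ is a function of the tables, Lemmas 2 and 3 give

$$R_T\le2M+\mathbb E\Big[(2+\rho)\Big(C\sqrt{KT}+\frac{LT}K+2T\varepsilon\Big)\Big]\le2K^2+3C\sqrt{KT}+(3L+26)\frac TK .$$

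The claim follows from $T^{1/3}\le K\le2T^{1/3}$. ∎

## 5 Conclusions, Limitations, and Future Research

When its queries are made lazily, scouting bandits survives the censoring of the seller at the price of a constant factor. Together with the lower bound of Cesa-Bianchi et al. [2024, Theorem 4], this shows that the minimax regret of the asynchronous protocol is $\Theta(T^{2/3})$ for every sufficiently large fixed $L$.

Algorithm 1 is randomized, and our bound, like the original theorem, concerns expected regret. We have not optimized the dependence on $L$. The charging argument relies on a single nonincreasing function $\nu$, and it would be interesting to extend it to contextual models, where that function changes between rounds.

## Appendix: A Short Proof for the Original Algorithm

We now analyze Algorithm 2 of Bacchiocchi et al. [2025], using only (1) and Lemma 1 from above. The outline is the usual optimism argument, as in their paper. The new step is inequality (3) below, which replaces their multiplicative bounds on the number of observed sellers.

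**The algorithm.** Let $B_{k,j}$ be the valuation of the $j$-th buyer offered $p_k$, and $S_{k,j}$ that of the $j$-th seller consulted at $p_k$. Whether a seller is consulted is independent of that seller's valuation. We may therefore draw all these variables in advance, as independent copies of $B$ and $S$. For $k,N\in[K]$ and $n,q\in[T]$, put

$$\hat\mu_k(q):=\frac1q\sum_{j\le q}\mathbb I\{S_{k,j}\le p_k\},\qquad \hat\nu_k(n):=\frac1n\sum_{j\le n}\mathbb I\{B_{k,j}\ge p_k\},$$

$$\hat F_k:=\frac1K\sum_{i=k}^{K-1}\hat\nu_i(K),\qquad \hat G_k(N):=\frac1K\sum_{i=1}^k\hat\mu_i(N).$$

With their choice $\delta=T^{-2}$, the algorithm's constants are

$$\alpha:=\sqrt{\tfrac12\log(2T^3)},\qquad \beta:=\sqrt{2\log(2T^2)}\ge\alpha,\qquad m:=32\log(KT^4).$$

The algorithm first posts each $p_k$ exactly $K$ times, and observes $Q_k:=K\hat\nu_k(K)$ buyer acceptances. It sets $N_k:=\min_{i\le k}Q_i$ and $K^\diamond:=\{k:Q_k\ge m\}$. In each later round, it posts a price $p_k$ with $k\in K^\diamond$ maximizing $U_k:=\bar\mu\bar F+\bar\nu\bar G$, where

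$$\bar\mu:=\hat\mu_k(q)+\frac\alpha{\sqrt q},\qquad \bar F:=\hat F_k+\frac{\beta+1}K,$$

$$\bar\nu:=\hat\nu_k(n)+\frac\alpha{\sqrt n},\qquad \bar G:=\hat G_k(N_k)+\frac\beta{\sqrt{KN_k}}+\frac1K .$$

Here $n$ counts the earlier rounds at price $p_k$, and $q=n\hat\nu_k(n)$ counts the buyer acceptances among them. The rule is undefined if $K^\diamond=\emptyset$, or if $N_k=0$ for some $k\in K^\diamond$. In those cases we allow arbitrary prices.

**Theorem 2** (Bacchiocchi et al. [2025, Theorem 1]). *This algorithm has regret $R_T=O\big((L+\log T)\,T^{2/3}\big)$.*

*Proof.* **The good event.** Let $\mathcal E$ be the event that both of the following hold.

1. For all $k,q,n,N$, the estimates $\hat\mu_k(q)$, $\hat\nu_k(n)$, $\hat F_k$, $\hat G_k(N)$ are within $\alpha/\sqrt q$, $\alpha/\sqrt n$, $\beta/K$, $\beta/\sqrt{KN}$ of their respective means.
2. $N_k\ge1$ for every $k\in K^\diamond$.

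The first condition involves at most $4KT$ estimates, each with a fixed sample size. By Hoeffding's inequality, each fails with probability at most $2e^{-2\alpha^2}=T^{-3}$. If the second condition fails, then $Q_i=0$ and $Q_k\ge m$ for some $i<k$. For a given pair, independence and Markov's inequality for $2^{Q_k}$ bound this probability by

$$(1-\nu(p_i))^K(1+\nu(p_k))^K\,2^{-m}\le2^{-m}\le T^{-3},$$

since $\nu(p_i)\ge\nu(p_k)$. Hence $\mathbb P[\mathcal E^c]\le(4KT+K^2)/T^3\le5/T$.

**The width of the index.** Assume $\mathcal E$, fix a round after exploration and $k\in K^\diamond$, and drop the argument $p_k$ from $\mu,\nu,F,G$. By monotonicity of the integrands, the means of $\hat F_k$ and $\hat G_k(N)$ are within $1/K$ of $F$ and $G$. With $\lambda:=2\beta+2$, and since $N_k\le K$, we get

$$0\le\bar\mu-\mu\le\frac\lambda{\sqrt q},\quad 0\le\bar F-F\le\frac\lambda K,\quad 0\le\bar\nu-\nu\le\frac\lambda{\sqrt n},\quad 0\le\bar G-G\le\frac\lambda{\sqrt{KN_k}}. \tag{2}$$

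Consider any price $p_i$ that was accepted by $q'\ge1$ of its first $n'$ buyers. On $\mathcal E$ we have $\nu(p_i)\le q'/n'+\lambda/\sqrt{n'}$. Since $1\le q'\le n'$,

$$\frac{\nu(p_i)}{\sqrt{q'}}\le\frac{\sqrt{q'}}{n'}+\frac{\lambda}{\sqrt{n'q'}}\le\frac{1+\lambda}{\sqrt{n'}} . \tag{3}$$

We apply (3) twice. Taking $i=k$ and $n'=n$, and using $F\le\nu$, gives $F/\sqrt q\le(1+\lambda)/\sqrt n$. Taking $i\le k$ with $Q_i=N_k$ and $n'=K$, and using $\nu\le\nu(p_i)$, gives $\nu/\sqrt{N_k}\le(1+\lambda)/\sqrt K$. Also, $\bar\mu,\bar G\le1+\lambda$ by (2). Therefore, by (1) and (2),

$$\begin{aligned}0\le U_k-\mathrm g(p_k)&=(\bar\mu-\mu)F+\bar\mu(\bar F-F)+(\bar\nu-\nu)\bar G+\nu(\bar G-G)\\&\le2\lambda(1+\lambda)\Big(\frac1{\sqrt n}+\frac1K\Big).\end{aligned} \tag{4}$$

**The regret.** Take $k^\star$ from Lemma 1. Suppose that $\mathcal E$ holds and $k^\star\in K^\diamond$. The chosen arm $k$ then has $U_k\ge U_{k^\star}\ge\mathrm g(p^\star)-L/K$, so its cost is at most $L/K$ plus the bound in (4). If $p_k$ is posted $n_k$ times in all, the terms $1/\sqrt n$ sum to at most $\sum_k2\sqrt{n_k}\le2\sqrt{KT}$.

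Suppose instead that $k^\star\notin K^\diamond$. By (1), every round costs at most $\mathrm g(p^\star)\le L/K+v$, where $v:=\nu(p_{k^\star})$. Since $Q_{k^\star}\sim\mathrm{Bin}(K,v)$,

$$v\,\mathbb P[k^\star\notin K^\diamond]=\sum_{0\le j<m}\frac{j+1}{K+1}\,\mathbb P\big[\mathrm{Bin}(K+1,v)=j+1\big]\le\frac{m+1}K .$$

Adding the cost of exploration, the contribution of $\mathcal E^c$, and these two cases gives

$$R_T\le K^2+5+(L+m+1)\frac TK+2\lambda(1+\lambda)\Big(2\sqrt{KT}+\frac TK\Big).$$

Both $m$ and $\lambda(1+\lambda)$ are $O(\log T)$, which proves the theorem. ∎
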